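\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Ch}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title[Uniform freezing limits for Bessel processes]{Functional central limit theorems for freezing Bessel processes with arbitrary starting points and in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Voit and Woerner proved an almost sure functional central limit theorem for multivariate Bessel processes of types $A,B,D$ with large multiplicities, in fixed dimension and for a start in the interior of the Weyl chamber. We extend it to all reduced root systems and all starting points in the closed chamber. Let $\kappa$ be the smallest multiplicity. For each root system we derive an almost sure expansion to arbitrary order as $\kappa\to\infty$, uniformly in the starting point. We then let the root system vary. If it has $d$ positive roots and $\kappa\ge C\ln^2(3d)$, then the relative $L^2$-error of the Gaussian approximation, in the supremum norm on any interval $[0,t]$, is at most $C\ln(3d)/\sqrt\kappa$ with a universal constant $C$. For the classical systems with $N$ particles, the functional central limit theorem thus persists whenever $\kappa/\ln^2N\to\infty$.
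\end{abstract}

\maketitle

\section{Introduction}
Multivariate Bessel processes are diffusions on Weyl chambers. They model particles on the line with a repulsion of Calogero--Moser--Sutherland type, and they are the dynamic versions of the $\beta$-Hermite and $\beta$-Laguerre ensembles; see \cite{CGY, R, V2} for the background.

We first fix the notation. Let $R\subset\mathbb R^N$ be a reduced root system, not necessarily crystallographic, with roots of unit length. Let $R_+$ be a positive subsystem and $d:=|R_+|\ge1$. We write $\alpha(y):=\langle\alpha,y\rangle$, and sums over $\alpha$ run over $R_+$. The closed Weyl chamber is $\Ch:=\{y:\alpha(y)\ge0\text{ for all }\alpha\in R_+\}$, with interior $\Ch^\circ$. A multiplicity is a function $k:R\to\,]0,\infty[$ which is invariant under the reflection group. We always assume that $\kappa:=\min_\alpha k_\alpha\ge1/2$. On $\Ch^\circ$ put
$$V(y):=-\sum_\alpha k_\alpha\ln\alpha(y),\quad b(y):=\sum_\alpha\frac{k_\alpha\,\alpha}{\alpha(y)},\quad
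A(y):=\sum_\alpha\frac{k_\alpha\,\alpha\alpha^T}{\alpha(y)^2},$$
so that $b=-\nabla V$ and $A=\nabla^2V$. The Bessel process with start in $x\in\Ch$ is the unique strong solution of
\begin{equation}\label{SDE}
dX_t=dB_t+b(X_t)\,dt,\qquad X_0=x,
\end{equation}
where $B$ is a Brownian motion in $\mathbb R^N$. Almost surely, $X_t\in\Ch^\circ$ for all $t>0$; see \cite{CGY, De}.

The main examples are the following. For $A_{N-1}$ we have $d=N(N-1)/2$ and $b_i(y)=k\sum_{j\ne i}(y_i-y_j)^{-1}$, and $X$ is a Dyson Brownian motion. For $B_N$ we have $d=N^2$, $k=(k_1,k_2)$, and
$$b_i(y)=k_2\sum_{j\ne i}\Bigl(\frac1{y_i-y_j}+\frac1{y_i+y_j}\Bigr)+\frac{k_1}{y_i}.$$
For $D_N$ the last term is absent and $d=N(N-1)$.

In the freezing regime $\kappa\to\infty$ one compares $X$ with $\phi+W$, where
\begin{equation}\label{phi-W}
\dot\phi_t=b(\phi_t),\quad\phi_0=x,\qquad\quad dW_t=dB_t-A(\phi_t)W_t\,dt,\quad W_0=0.
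\end{equation}
If $(k,x)$ is replaced by $(\beta k,\sqrt\beta x)$, then $\phi$ is multiplied by $\sqrt\beta$ and the Gaussian process $W$ is unchanged. In this scaling, for the types $A,B,D$ and fixed $x\in\Ch^\circ$, Andraus and Voit \cite{AV1} proved that $X-\phi$ stays bounded as $\beta\to\infty$. Voit and Woerner \cite[Theorems 2.2, 3.2, 4.3]{VW1} then showed that $X-\phi-W=O(\beta^{-1/2})$ a.s., locally uniformly in $t$. Their proof uses Gronwall's lemma. The constant obtained depends on $N$, and it blows up when $x$ approaches the boundary.

Several related results are known. Freezing limits at a fixed time and for fixed starting points appear in \cite{DE, AKM, V1, AV2}. For the types $A,B,D$, the ODE in (\ref{phi-W}) was solved from boundary points in \cite{VW2}. Gorin and Kleptsyn \cite{GK} studied the Gaussian limit of the Dyson Brownian motion with start in $0$; there and in \cite{AHV}, the limit $N\to\infty$ is taken after the freezing limit. For fixed $N$, Nakano, Trinh, and Wang \cite{NTW} proved a weak law for Dyson Brownian motions with arbitrary start, and a functional central limit theorem (CLT) in distribution for the start in $0$. Weak laws for processes with drift are given in \cite{RV}. We are not aware of a functional CLT in the literature which covers general boundary points, or general starting points in growing dimension.

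We improve the CLT of \cite{VW1} in both respects. First, for fixed $R$ we construct processes $W^{(1)}=W,W^{(2)},\ldots$ such that a.s., for all $n$ and $t$,
\begin{equation}\label{intro-1}
\sup_{x\in\Ch}\ \sup_k\ \sup_{s\le t}\ \kappa^{n/2}\,\bigl|X_s-\phi_s-W^{(1)}_s-\dots-W_s^{(n)}\bigr|<\infty.
\end{equation}
Second, with $L:=\ln(3d)$ and a universal constant $C$, we prove for all $R$, $x\in\Ch$, and $t>0$ that
\begin{equation}\label{intro-2}
\E\sup_{s\le t}|X_s-\phi_s-W_s|^2\le\frac{CL^2}{\kappa}\,\E\sup_{s\le t}|W_s|^2\qquad\text{if }\kappa\ge CL^2.
\end{equation}
For the types $A,B,D$, the number of particles may thus be as large as $e^{o(\sqrt\kappa)}$. The left side of (\ref{intro-2}) is also at most $CNt/\kappa$ for $\kappa\ge200$, with no condition on $N$. This bound has the optimal order, and (\ref{intro-2}) is optimal up to the factor $L^2$. Finally, every nondegenerate linear combination of particle positions at finitely many times is, after standardization, within Wasserstein distance $C\sqrt{L/\kappa}$ of the normal distribution.

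Some known ideas enter the proofs. For type $A$, the comparison principle for gaps can be found in \cite{T, MV}, and the log-concavity of the process was observed by Wu \cite{Wu}; see also \cite{J} for $\beta$-ensembles. Comparison and scaling are combined as in B\'enilan and Crandall \cite{BC}, and concentration is derived from the Pr\'ekopa--Leindler inequality as in \cite{M, BoL}. The main new tool is a Riccati-type inequality for the matrices $\E A(X_t)$; see Lemma \ref{riccati}.

Section 2 contains the ODE and a uniform strong limit law, and Section 3 the expansion (\ref{intro-1}). In Section 4 we collect estimates with universal constants. They lead to (\ref{intro-2}) in Section 5 and to the result on linear functionals in Section 6.

\section{The frozen ODE and a strong limit law}

On the orthogonal complement of $R$ we have $X-\phi=W=B$, and this component is independent of the remaining one. It therefore suffices to prove all results when $R$ spans $\mathbb R^N$, which we assume in the proofs. Then $N\le d$, and $A(y)$ is positive definite.

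Put $\pi(y):=\prod_\alpha\alpha(y)$. For two multiplicities $k,k'$ we have Dunkl's identity \cite{Du}
$$\sum_{\alpha,\gamma\in R_+,\ \alpha\ne\gamma}k_\alpha k'_\gamma\frac{\langle\alpha,\gamma\rangle}{\alpha(y)\gamma(y)}=0.$$
Indeed, $\pi$ times this sum is an alternating polynomial of degree less than $d$. Hence
\begin{equation}\label{dunkl}
|b|^2=\sum_\alpha\frac{k_\alpha^2}{\alpha(y)^2},\quad\langle b,\nabla\ln\pi\rangle=\tr A,\quad
|\nabla\ln\pi|^2=-\Delta\ln\pi=\sum_\alpha\frac1{\alpha(y)^2}.
\end{equation}
Taking Hessians in the first identity, we obtain with $\partial_b:=\langle b,\nabla\rangle$ that
\begin{equation}\label{bochner}
A^2-\partial_bA=3\sum_\alpha\frac{k_\alpha^2\,\alpha\alpha^T}{\alpha(y)^4}.
\end{equation}
We also note that
$$b(y)-b(y')=-A(y,y')(y-y')\quad\text{with}\quad A(y,y'):=\sum_\alpha\frac{k_\alpha\,\alpha\alpha^T}{\alpha(y)\alpha(y')}\ge0.$$

\begin{lemma}\label{cone}
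Let $y,y'$ be continuous paths in $\Ch^\circ$, and let $U(t,s)$, $s\le t$, be the propagator of $\dot v=-A(y_s,y_s')v$. Then $U(t,s)$ and $U(t,s)^T$ are contractions which map $\Ch$ into $\Ch$. Moreover, $\int_0^t\|\partial_sU(t,s)\|\,ds$ is bounded by a constant depending only on $R$.
\end{lemma}

\begin{proof}
The contraction property follows from $A(y,y')\ge0$. Let $\gamma$ be a simple root, and let $v\in\Ch$ with $\gamma(v)=0$. The reflection $\alpha\mapsto\alpha'=\alpha-2\langle\alpha,\gamma\rangle\gamma$ permutes $R_+\setminus\{\gamma\}$, and $\alpha'(v)=\alpha(v)$. If $\alpha\neq\gamma$ and $\langle\alpha,\gamma\rangle>0$, then the pair $\alpha,\alpha'$ contributes
$$k_\alpha\langle\alpha,\gamma\rangle\,\alpha(v)\Bigl(\frac1{\alpha(y)\alpha(y')}-\frac1{\alpha'(y)\alpha'(y')}\Bigr)\le0$$
to $\langle\gamma,A(y,y')v\rangle$. Thus $-A(y,y')$ has nonnegative off-diagonal entries in the basis dual to the simple roots, which gives $U(t,s)\Ch\subset\Ch$.

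The function $\xi_s:=U(t,s)^T\xi$ solves $\dot\xi_s=A(y_s,y_s')\xi_s$ with $\xi_t=\xi$. In reversed time this is an equation of the same kind, so $\xi\in\Ch$ implies $\xi_s\in\Ch$. In this case $\dot\xi_s$ is a nonnegative combination of positive roots. Fix $z$ with $\alpha(z)\ge1$ for all $\alpha\in R_+$. Then $\int_0^t|\dot\xi_s|\,ds\le\int_0^t\langle z,\dot\xi_s\rangle\,ds\le2|z||\xi|$. Since $\Ch$ contains a basis, the last claim follows.
\end{proof}

Let $f:[0,\infty[\,\to\mathbb R^N$ be continuous with $f_0=0$. We call a continuous path $y$ in $\Ch^\circ$ an \emph{interior solution} for $(x,f)$ if $y_t=x+f_t+\int_0^tb(y_s)\,ds$. The next result contains a strong law which is uniform in $x$ and $k$. It is analogous to the Lipschitz property of the reflection map of \cite{HR}.

\begin{theorem}\label{SLLN}
For each $k$ there are continuous paths $\Gamma(x,f)$ in $\Ch$, defined for all $x\in\Ch$ and all $f$, such that with a constant $c$ depending only on $R$,
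\begin{equation}\label{lip}
|\Gamma_t(x,f)-\Gamma_t(x',f')|\le|x-x'|+c\sup_{s\le t}|f_s-f'_s|.
\end{equation}
Each interior solution for $(x,f)$ equals $\Gamma(x,f)$, and $X=\Gamma(x,B)$ a.s. The path $\phi:=\Gamma(x,0)$ is the unique continuous path from $x$ which lies in $\Ch^\circ$ and solves $\dot\phi_t=b(\phi_t)$ for $t>0$. It satisfies
\begin{equation}\label{trace}
\tr A(\phi_t)=\sum_\alpha\frac{k_\alpha}{\alpha(\phi_t)^2}\le\frac d{2t}.
\end{equation}
In particular, $|X_t-\phi_t|\le c\sup_{s\le t}|B_s|$.
\end{theorem}

\begin{proof}
For interior solutions $y,y'$ for $(x,f)$ and $(x',f')$, variation of constants gives
\begin{equation}\label{voc}
y_t-y_t'=U(t,0)(x-x')+f_t-f_t'-\int_0^t\partial_sU(t,s)(f_s-f_s')\,ds.
\end{equation}
By Lemma \ref{cone}, interior solutions satisfy (\ref{lip}).

Let $x\in\Ch^\circ$ and $f\in C^1$. Along the local solution we have $\frac d{dt}V(y)=-|b|^2-\langle b,\dot f\rangle\le|\dot f|^2/4$ and $\frac d{dt}|y|^2=2\sum_\alpha k_\alpha+2\langle y,\dot f\rangle$. So $y$ stays in a compact subset of $\Ch^\circ$ on bounded time intervals, and an interior solution exists. These data are dense, and we define $\Gamma$ by continuous extension. Then (\ref{lip}) holds, and each interior solution equals $\Gamma(x,f)$. In particular $X=\Gamma(x,B)$ a.s.\ for $x\in\Ch^\circ$. As $A(y,y')\ge0$, the distance between two solutions with the same driving path is nonincreasing. This extends $X=\Gamma(x,B)$ to $x\in\Ch$, and it gives the uniqueness of $\phi$.

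Let again $x\in\Ch^\circ$. By scaling, $\phi_t/\sqrt t=\Gamma_1(x/\sqrt t,0)$. For $t<t'$ we have $x/\sqrt t-x/\sqrt{t'}\in\Ch$. Hence, by (\ref{voc}) and Lemma \ref{cone}, $\alpha(\phi_t)/\sqrt t$ is nonincreasing for each $\alpha\in R_+$. With (\ref{dunkl}) we get $\tr A(\phi_t)=\frac d{dt}\ln\pi(\phi_t)\le d/(2t)$. By (\ref{lip}), this bound extends to $x\in\Ch$. It keeps $\phi_t$ away from the boundary for $t>0$, so the ODE also passes to the limit.
\end{proof}

From now on we use the versions $X=\Gamma(x,B)$, which are defined for all $x$ and $k$ simultaneously.

\section{Functional central limit theorems of arbitrary order}

Let $x\in\Ch$, and let $U(t,s)$, $0<s\le t$, now be the propagator of $\dot v=-A(\phi_s)v$. Define
\begin{equation}\label{W1}
W_t=W_t^{(1)}:=B_t-\int_0^tU(t,s)A(\phi_s)B_s\,ds.
\end{equation}
By (\ref{trace}), the integral converges absolutely also for boundary points $x$. The process $W$ is Gaussian, and it is the unique continuous solution of the linear SDE in (\ref{phi-W}).

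The higher terms are those of the usual small noise expansion; cf.\ \cite[Chapter 2]{FW} for smooth drifts. Define polynomials $q_n$ by the formal identity
$$\Bigl(1+\sum_{n\ge1}\eps^nz_n\Bigr)^{-1}=1+\sum_{n\ge1}\eps^n\bigl(q_n(z_1,\ldots,z_{n-1})-z_n\bigr).$$
Thus $q_1=0$, $q_2=z_1^2$, and $q_3=2z_1z_2-z_1^3$. We give $z_m$ the weight $m$. Then each monomial of $q_n$ has weight $n$ and at least two factors. With $w_\alpha^{(m)}:=\alpha(W^{(m)})/\alpha(\phi)$ we put, for $n\ge2$,
\begin{equation}\label{Wn}
W_t^{(n)}:=\int_0^tU(t,s)\sum_\alpha\frac{k_\alpha\,\alpha}{\alpha(\phi_s)}\,q_n\bigl(w_\alpha^{(1)}(s),\ldots,w_\alpha^{(n-1)}(s)\bigr)\,ds.
\end{equation}
Finally, let
$$\ell(t):=\sqrt{\ln(e+|\ln t|)},\qquad\Theta:=\sup_{t>0}\frac{|B_t|}{\sqrt t\,\ell(t)}.$$
By the laws of the iterated logarithm at $0$ and $\infty$, we have $0<\Theta<\infty$ a.s.

\begin{theorem}\label{expansion}
For each $n\ge1$ there is a constant $c=c(R,n)$ with the following property. On the event $\{0<\Theta<\infty\}$, the integrals (\ref{Wn}) converge absolutely, and for all $x\in\Ch$, all $k$ with $\kappa\ge1/2$, and all $t>0$,
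$$\Bigl|X_t-\phi_t-\sum_{m=1}^nW_t^{(m)}\Bigr|\le c\,\sqrt t\,\bigl(\Theta\,\ell(t)\bigr)^{n+1}\kappa^{-n/2}.$$
\end{theorem}

\begin{proof}
Constants $c$ depend only on $R$ and $n$. Put $\rho(s):=\Theta\ell(s)/\sqrt\kappa$. We have to bound the remainder by $c\sqrt{\kappa t}\,\rho(t)^{n+1}$. Since $\ell(s)\le\sqrt2\,\ell(t)\ell(s/t)$, we have for $j\le n+1$
\begin{equation}\label{slow}
\sup_{s\le t}\sqrt s\,\rho(s)^j+\int_0^t\frac{\rho(s)^j}{\sqrt s}\,ds\le c\sqrt t\,\rho(t)^j.
\end{equation}

We first show by induction that
\begin{equation}\label{Wm-bound}
|W_t^{(m)}|\le c\sqrt{\kappa t}\,\rho(t)^m\qquad(1\le m\le n).
\end{equation}
For $m=1$ this follows from (\ref{W1}), (\ref{trace}), and (\ref{slow}). Assume (\ref{Wm-bound}) up to some index. By (\ref{trace}) we have $1/\alpha(\phi_s)\le c/\sqrt{k_\alpha s}$, and thus $|w_\alpha^{(m)}|\le c\sqrt{\kappa/k_\alpha}\,\rho^m$ up to that index. If $P$ is a monomial in these $w_\alpha^{(m)}$ with weight $j\le2n$ and at least two factors, we obtain
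\begin{equation}\label{monomial}
\frac{k_\alpha}{\alpha(\phi_s)}\,|P(s)|\le c\sqrt{\frac{k_\alpha}s}\,\frac\kappa{k_\alpha}\,\rho(s)^j\le c\sqrt{\frac\kappa s}\,\rho(s)^j.
\end{equation}
Since $\|U\|\le1$, this and (\ref{slow}) give the convergence of (\ref{Wn}) and (\ref{Wm-bound}) for the next index.

Now put $Y:=\phi+W^{(1)}+\dots+W^{(n)}$ and $T:=1+\sum_{m\le n}(q_m-z_m)$. For $s>0$,
$$\frac d{ds}(Y_s-B_s)=\sum_\alpha\frac{k_\alpha\,\alpha}{\alpha(\phi_s)}\,T\bigl(w_\alpha^{(1)},\ldots,w_\alpha^{(n)}\bigr).$$
Choose $\delta=\delta(R,n)\in\,]0,1]$ so small that $\rho(s)\le\delta$ implies $\sum_m|w_\alpha^{(m)}(s)|\le1/2$ for all $\alpha$, and hence $Y_s\in\Ch^\circ$. All monomials of $1-T\cdot(1+z_1+\dots+z_n)$ have weights in $[n+1,2n]$, and therefore at least two factors. Thus, by (\ref{monomial}),
\begin{equation}\label{defect}
r_s:=\Bigl|b(Y_s)-\frac d{ds}(Y_s-B_s)\Bigr|\le c\sqrt{\kappa/s}\,\rho(s)^{n+1}\qquad\text{if }\rho(s)\le\delta.
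\end{equation}

Let $\sigma:=\sup\{s\le t:\rho(s)\ge\delta\}$. Since $\rho(s)\to\infty$ for $s\to0$, we have $\sigma>0$ and $\rho(\sigma)\ge\delta$. Theorem \ref{SLLN}, (\ref{Wm-bound}), and (\ref{slow}) give
$$|X_\sigma-Y_\sigma|\le c\sqrt{\kappa\sigma}\sum_{m=1}^n\rho(\sigma)^m\le c\sqrt{\kappa\sigma}\,\rho(\sigma)^{n+1}\le c\sqrt{\kappa t}\,\rho(t)^{n+1}.$$
If $\sigma=t$ we are done. Otherwise $\rho\le\delta$ on $[\sigma,t]$. Choose $x^j\in\Ch^\circ$ with $x^j\to x$, and $C^1$-paths $f^j$ with $f^j_0=0$ and $f^j\to B$ uniformly on $[0,t]$. Put $X^j:=\Gamma(x^j,f^j)$ and $Y^j:=Y-B+f^j$. For large $j$, the path $Y^j$ lies in $\Ch^\circ$ on $[\sigma,t]$, and there
$$\frac d{ds}(X^j-Y^j)=-A(X^j,Y^j)(X^j-Y^j)+b(Y^j)-\frac d{ds}(Y-B).$$
We use the contraction property and let $j\to\infty$. This yields $|X_t-Y_t|\le|X_\sigma-Y_\sigma|+\int_\sigma^tr_s\,ds$, and (\ref{defect}) and (\ref{slow}) finish the proof.
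\end{proof}

In the scaling of \cite{VW1}, the theorem reads as follows.

\begin{corollary}\label{scaled}
Fix $R$ and $k$, and let $\phi,W^{(m)}$ belong to $(k,x)$ with $x\in\Ch$. Let $X_{t,\beta}$ be the Bessel process with multiplicity $\beta k$ and start in $\sqrt\beta x$. Then a.s., for each $n\ge1$ and $\beta\to\infty$,
$$X_{t,\beta}=\sqrt\beta\,\phi_t+\sum_{m=1}^n\beta^{(1-m)/2}\,W_t^{(m)}+O(\beta^{-n/2}),$$
uniformly in $x\in\Ch$ and locally uniformly in $t\ge0$. For each $x$ and $t>0$ we have $W_t^{(2)}\ne0$ a.s., so the rate $\beta^{-1/2}$ in the CLT is exact.
\end{corollary}

\begin{proof}
The substitution $(k,x)\mapsto(\beta k,\sqrt\beta x)$ preserves $U$ and multiplies $W^{(m)}$ by $\beta^{(1-m)/2}$. This gives the expansion. For $\xi\in\Ch^\circ$, the vectors $\xi_s:=U(t,s)^T\xi$ lie in $\Ch$ by Lemma \ref{cone}, and
$$\langle\xi,W_t^{(2)}\rangle=\int_0^t\sum_\alpha k_\alpha\frac{\alpha(\xi_s)\,\alpha(W_s)^2}{\alpha(\phi_s)^3}\,ds.$$
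The integrand is nonnegative. It is a.s.\ positive near $s=t$, because $W_t$ is a nondegenerate Gaussian vector.
\end{proof}

\begin{remark}
In \cite{VW1}, starting points $\sqrt\beta x+y$ with $x\in\Ch^\circ$ and $y\in\mathbb R^N$ are allowed. These are covered by applying Corollary \ref{scaled} to $x+y/\sqrt\beta$. Since $\phi$ and $W$ depend smoothly on $x\in\Ch^\circ$, we obtain the limit $W_t+U(t,0)y$ with rate $\beta^{-1/2}$. Thus, for $y\ne0$, the limit process in \cite{VW1} has to be started in $y$.
\end{remark}

\section{Estimates in arbitrary dimension}

From now on, $C$ denotes universal constants which may change from line to line, and $\|\cdot\|_r$ is the norm of $L^r(\mathbb P)$. We put
$$L:=\ln(3d),\qquad p:=2L>2.$$
Note that $(3d)^{1/p}=\sqrt e$. In this section we assume that $x\in\Ch^\circ$ and $\kappa\ge200$.

We interpolate between $\phi$ and the Bessel process by $X^\eps:=\Gamma(x,\eps B)$ with $\eps\in[0,1]$. For $\eps>0$, $X^\eps/\eps$ is a Bessel process with multiplicity $k/\eps^2$. In this section we write $X$ for $X^\eps$. By (\ref{dunkl}),
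$$\Bigl(\frac{\eps^2}2\Delta+\partial_b\Bigr)\pi^{-\kappa}=\kappa\pi^{-\kappa}\sum_\alpha\frac{\eps^2(\kappa+1)/2-k_\alpha}{\alpha(y)^2}\le0.$$
Hence $\pi(X)^{-\kappa}$ is a supermartingale, and $\mathbb P(\sup_s\pi(X_s)^{-1}\ge u)\le(u\pi(x))^{-\kappa}$. With $1/\alpha(y)\le|y|^{d-1}/\pi(y)$ and (\ref{lip}) we get
\begin{equation}\label{neg}
\sup_{\eps\in[0,1]}\E\sup_{s\le t}\alpha(X_s)^{-20}<\infty.
\end{equation}
This bound serves only to justify differentiation under expectations. Put
$$h_\alpha(s):=\E\,\alpha(X_s)^{-2},\quad M_s:=\E A(X_s)=\sum_\alpha k_\alpha h_\alpha(s)\,\alpha\alpha^T,\quad K_s:=\sum_\alpha k_\alpha^2h_\alpha(s)^2\alpha\alpha^T,$$
and let $G$ be the Gaussian process with $dG_s=dB_s-M_sG_s\,ds$ and $G_0=0$. For $\eps=0$ we have $G=W$.

We shall use three classical results; see \cite{BL}.
\begin{itemize}
\item Marginals of log-concave functions are log-concave (Pr\'ekopa).
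\item If $f,f_1,f_2\ge0$ and $f(\frac{y+z}2)^2\ge f_1(y)f_2(z)$ for all $y,z$, then $(\int f)^2\ge\int f_1\int f_2$ (Pr\'ekopa--Leindler).
\item For a probability density $e^{-\Phi}$ on an open convex set with $\nabla^2\Phi>0$, we have $\Var F\le\E\langle\nabla F,(\nabla^2\Phi)^{-1}\nabla F\rangle$ for $F\in C^1\cap L^2$ (Brascamp--Lieb).
\end{itemize}
The last one will be combined with the following form of the Cauchy--Schwarz inequality. If $a_\alpha>0$ and $v=\sum_\alpha c_\alpha\alpha$, then
\begin{equation}\label{CS}
\Bigl\langle v,\Bigl(\sum_\alpha a_\alpha\alpha\alpha^T\Bigr)^{-1}v\Bigr\rangle\le\sum_\alpha\frac{c_\alpha^2}{a_\alpha}.
\end{equation}

Let first $\eps=1$. By (\ref{dunkl}),
$$\Psi:=\frac12(|b|^2-\Delta V)=\frac12\sum_\alpha\frac{k_\alpha(k_\alpha-1)}{\alpha(y)^2}$$
is nonnegative and convex. Put $V=\Psi=\infty$ outside $\Ch^\circ$. By Girsanov's theorem, the law of $(X_s)_{s\le t}$ has the density $\exp(V(x)-V(\omega_t)-\int_0^t\Psi(\omega_s)ds)$ with respect to the Wiener measure $\mathbb W_x$; cf.\ \cite{Wu}. Consider the probability measures
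\begin{equation}\label{discrete}
d\mathbb P_n:=c_n\exp\Bigl(-V(\omega_t)-\frac tn\sum_{j=1}^n\Psi(\omega_{jt/n})\Bigr)\,d\mathbb W_x .
\end{equation}
Almost every Brownian path either stays in $\Ch^\circ$ up to time $t$ or spends a time interval outside $\Ch$. Hence the densities in (\ref{discrete}) converge a.s.\ to that of $X$, and they are dominated by a multiple of $e^{-V(\omega_t)}$. By Pr\'ekopa's theorem and $n\to\infty$, $X_t$ has a density $e^{-\Phi}$ for which $\Phi-V$ is convex. The function $\Phi$ is smooth on $\Ch^\circ$ by the formula for the transition density in \cite{R}. For $\eps\in\,]0,1]$, scaling shows that $\Phi-V/\eps^2$ is convex, and so again $\Phi-V$ is convex. Therefore
\begin{equation}\label{BLineq}
\Var F(X_s)\le\E\,\langle\nabla F,A^{-1}\nabla F\rangle(X_s).
\end{equation}
For $\eps=0$ this is trivial.

The next lemma is the only place where the classification of root systems is used. For $y\in\Ch^\circ$ put
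$$\lambda_\alpha(y):=\frac{\langle\alpha,A(y)^{-1}\alpha\rangle}{\alpha(y)^2}=\sup_{v\ne0}\frac{\alpha(v)^2/\alpha(y)^2}{\langle v,A(y)v\rangle}\le\frac1\kappa.$$

\begin{lemma}\label{stars}
There is a family $\mathcal S$ of at most $2d$ subsets of $R_+$ such that for all $a_\alpha\ge0$, $v\in\mathbb R^N$, and $y\in\Ch^\circ$,
$$\sum_\alpha a_\alpha\,\alpha(v)^2\le|v|^2\max_{S\in\mathcal S}\sum_{\alpha\in S}a_\alpha\qquad\text{and}\qquad
\max_{S\in\mathcal S}\sum_{\alpha\in S}\lambda_\alpha(y)\le\frac{8L}\kappa.$$
\end{lemma}

\begin{proof}
The irreducible components of $R$ are orthogonal, so we may treat them separately. A component which is not of type $A$, $B$, or $D$ has rank at most $8$. We take its positive roots as one set $S$. Both claims then hold, because $\sum_{\alpha\in S}k_\alpha\lambda_\alpha$ equals the rank.

For a component $A_{n-1}$, $B_n$, or $D_n$ in its standard form in $\mathbb R^n$, let $S_i$ consist of the positive roots whose $i$-th coordinate is nonzero. Then $\alpha(v)^2\le\sum_{i:\alpha\in S_i}v_i^2$, which gives the first claim. Now let $\alpha$ be proportional to $e_i\pm e_j$ with $i<j$, and put $r_\gamma:=\gamma(v)/\gamma(y)$. For each $m$ with $i<m<j$, the identity $e_i\pm e_j=(e_i-e_m)+(e_m\pm e_j)$ writes $r_\alpha$ as a convex combination of two other numbers $r_\gamma$. All roots involved are different. Thus
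$$(j-i)\,r_\alpha^2\le\sum_{\gamma\in R_+}r_\gamma^2\le\langle v,A(y)v\rangle/\kappa,$$
that is, $\lambda_\alpha\le1/(\kappa(j-i))$. Hence $\kappa\sum_{\alpha\in S_i}\lambda_\alpha\le1+4\sum_{m=1}^{n-1}1/m\le8L$.
\end{proof}

\begin{lemma}\label{conc}
Fix $s>0$. Put $\zeta_\alpha:=\ln\alpha(X_s)-\E\ln\alpha(X_s)$ and $\chi_\alpha:=\alpha(X_s)^{-2}/h_\alpha(s)$.
\begin{enumerate}
\item[\rm(1)] We have $\|\zeta_\alpha\|_{20}\le C/\sqrt\kappa$ and $\|e^{|\zeta_\alpha|}\|_{20}\le C$. For $|j|\le20$, the number $h_\alpha(s)^{j/2}\,\E\,\alpha(X_s)^j$ lies in $[1/C,C]$.
\item[\rm(2)] There is a universal $C_0$ such that for $\kappa\ge C_0L$ and $S\in\mathcal S$,
$$\Bigl\|\sum_{\alpha\in S}(\chi_\alpha-1)^2\Bigr\|_p\le\frac{CL}\kappa,\qquad\E\sum_{\alpha\in S}(\chi_\alpha^{-1}-1)^2\le\frac{CL}\kappa.$$
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\eps>0$. For $S\subset R_+$ write $|z|_S:=(\sum_{\alpha\in S}z_\alpha^2)^{1/2}$ and $m_S:=\||\zeta|_S\|_2$. By (\ref{BLineq}), $m_S^2\le\E\sum_{\alpha\in S}\lambda_\alpha(X_s)$.

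Let $y,y'\in\Ch^\circ$ and $z_\alpha:=\ln\alpha(y)-\ln\alpha(y')$. Since $\Phi-V$ is convex and $2\ln\cosh(u/2)\ge u^2/(5\max(1,|u|))$, we have
$$\Phi(y)+\Phi(y')-2\Phi\Bigl(\frac{y+y'}2\Bigr)\ge2\sum_\alpha k_\alpha\ln\cosh\frac{z_\alpha}2\ge\frac\kappa5\min(|z|_S,|z|_S^2).$$
Apply the Pr\'ekopa--Leindler inequality to the restrictions of $e^{-\Phi}$ to the sets $\{|\zeta|_S\le\sqrt2m_S\}$ and $\{|\zeta|_S\ge\sqrt2m_S+u\}$. The first set has probability at least $1/2$. Thus
$$\mathbb P\bigl(|\zeta|_S\ge\sqrt2m_S+u\bigr)\le2e^{-\kappa\min(u,u^2)/5}\qquad(u>0).$$
If $m_S\le1$ and $1\le r\le\kappa/10$, integration of this bound gives
\begin{equation}\label{moments}
\||\zeta|_S\|_r\le C\bigl(m_S+\sqrt{r/\kappa}\bigr),\qquad\|e^{|\zeta|_S}\|_r\le C.
\end{equation}
For $S=\{\alpha\}$ we have $m_S^2\le1/\kappa$. This and Jensen's inequality $\E e^{j\zeta_\alpha}\ge1$ prove (1).

For $S\in\mathcal S$ we have $m_S^2\le8L/\kappa$. If $C_0$ is large, (\ref{moments}) applies for all $r\le8p$. Put $u_\alpha:=e^{-2\zeta_\alpha}-1$. Then $|u|_S\le2|\zeta|_Se^{2|\zeta|_S}$, so $\||u|_S\|_{2p}\le C\sqrt{L/\kappa}$. Since $\chi_\alpha=e^{-2\zeta_\alpha}/\E e^{-2\zeta_\alpha}$, we have
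$$|\chi_\alpha-1|\le|u_\alpha-\E u_\alpha|,\qquad|\chi_\alpha^{-1}-1|\le Ce^{2|\zeta|_S}|\chi_\alpha-1|\qquad(\alpha\in S).$$
Part (2) now follows from H\"older's inequality.
\end{proof}

The following lemma shows that the identity (\ref{bochner}) survives averaging as an inequality.

\begin{lemma}\label{riccati}
For $s>0$,
\begin{equation}\label{ric}
\dot M_s\ge-M_s/s,\qquad\tr M_s\le d/s,\qquad K_s\le M_s^2-\dot M_s,
\end{equation}
and the covariance matrix $\Sigma_s$ of $G_s$ satisfies $\Sigma_s\le M_s^{-1}$. Moreover,
\begin{equation}\label{G-star}
\Bigl\|\sum_{\alpha\in S}h_\alpha(s)\,\alpha(G_s)^2\Bigr\|_p\le\frac{CL}\kappa\qquad(S\in\mathcal S).
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{neg}) and It\^o's formula, $M$ is continuously differentiable. The vector $X_s/\sqrt s$ has the law of $\Gamma_1(x/\sqrt s,\eps B)$. By (\ref{voc}) and Lemma \ref{cone}, $\alpha(X_s)/\sqrt s$ is therefore stochastically nonincreasing in $s$. So $sh_\alpha(s)$ is nondecreasing, which gives the first inequality. For the same reason, and by (\ref{dunkl}),
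$$\frac d{2s}\ge\frac d{ds}\E\ln\pi(X_s)=\sum_\alpha\Bigl(k_\alpha-\frac{\eps^2}2\Bigr)h_\alpha(s)\ge\frac12\tr M_s.$$

Next, It\^o's formula and (\ref{bochner}) give
$$\dot M_s=\E\bigl[A(X_s)^2\bigr]-3\sum_\alpha(k_\alpha^2-\eps^2k_\alpha)\,\E\bigl[\alpha(X_s)^{-4}\bigr]\,\alpha\alpha^T.$$
Fix $v\in\mathbb R^N$. The $i$-th coordinate of $A(y)v$ has the gradient $-2\sum_\alpha k_\alpha\alpha_i\,\alpha(v)\alpha(y)^{-3}\alpha$. We apply (\ref{BLineq}) and (\ref{CS}) and sum over $i$. As $|\alpha|=1$, this gives
$$\E|A(X_s)v|^2\le|M_sv|^2+4\sum_\alpha k_\alpha\,\E\bigl[\alpha(X_s)^{-4}\bigr]\,\alpha(v)^2.$$
Consequently
$$M_s^2-\dot M_s\ge\sum_\alpha(3k_\alpha^2-7k_\alpha)\,\E\bigl[\alpha(X_s)^{-4}\bigr]\,\alpha\alpha^T\ge K_s.$$

We have $\dot\Sigma=I-M\Sigma-\Sigma M$. So $D:=M^{-1}-\Sigma$ satisfies
$$\dot D+MD+DM=M^{-1}(M^2-\dot M)M^{-1}\ge0,\qquad D_0\ge0,$$
and variation of constants gives $D\ge0$.

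Finally, put $y:=\E X_s$. By Jensen's inequality and Lemma \ref{conc}(1), $\alpha(y)^{-2}\le h_\alpha\le C\alpha(y)^{-2}$. Hence $\Sigma_s\le M_s^{-1}\le A(y)^{-1}$. The centered Gaussian vector $(\sqrt{h_\alpha}\,\alpha(G_s))_{\alpha\in S}$ thus has mean square norm at most $C\sum_{\alpha\in S}\lambda_\alpha(y)\le CL/\kappa$. Its covariance matrix has norm at most $1/\kappa$, because $\sum_\alpha h_\alpha\alpha\alpha^T\le M_s/\kappa$ and $\Sigma_s\le M_s^{-1}$. By Gaussian concentration, its $L^{2p}$-norm is at most $C\sqrt{L/\kappa}+C\sqrt{p/\kappa}$. This is (\ref{G-star}).
\end{proof}

\section{Functional central limit theorems in growing dimension}

Fix $t>0$ and write $\|Y\|_*:=(\E\sup_{s\le t}|Y_s|^2)^{1/2}$ for continuous processes $Y$. The next lemma takes the place of Gronwall's lemma. We keep the setting of Section 4.

\begin{lemma}\label{smoothing}
Let $g_\alpha$ be continuous processes, and let
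$$\dot Y_s=-M_sY_s+\sum_\alpha k_\alpha h_\alpha(s)g_\alpha(s)\,\alpha,\qquad Y_0=0.$$
Assume that $|g(s)|^2:=\sum_\alpha g_\alpha(s)^2\le\Lambda_sQ_s$ with processes $\Lambda,Q\ge0$, where $Q$ is nondecreasing, $\|\Lambda_s\|_p\le CL/\kappa$, and $\|Q_s\|_2\le Cd^3s$ for $0<s\le t$. Then
$$\|Y\|_*^2\le\frac{CL^2}\kappa\Bigl(\E Q_t+\frac td\Bigr).$$
\end{lemma}

\begin{proof}
Put $t_0:=t/d^6$. Write $Y=Y'+Y''$, where $Y'$ and $Y''$ belong to the restrictions of $g$ to $[0,t_0]$ and $]t_0,t]$. Since $M\ge0$ and $\tr M_s\le d/s$,
$$\|Y'\|_*\le\int_0^{t_0}\frac ds\bigl(\|\Lambda_s\|_2\|Q_s\|_2\bigr)^{1/2}ds\le C\sqrt{\frac{Ld^5t_0}\kappa}=C\sqrt{\frac{Lt}{\kappa d}}.$$

To estimate $Y''$, fix $u\in[t_0,t]$ and a unit vector $\xi_u$. Solve $\dot\xi_s=M_s\xi_s$ on $[0,u]$ and put $a(s):=\langle\xi_s,M_s\xi_s\rangle$. As $\frac d{ds}|\xi_s|^2=2a(s)$, we have $\int_0^ua\le1/2$. Moreover $a(u)\le d/u$ and $\dot a=2|M\xi|^2+\langle\xi,\dot M\xi\rangle$. Hence, by (\ref{ric}),
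$$\langle\xi,K\xi\rangle\le|M\xi|^2-\langle\xi,\dot M\xi\rangle=\frac{\dot a}2-\frac32\langle\xi,\dot M\xi\rangle\le\frac{\dot a}2+\frac{3a}{2s}.$$
Let $u':=u+u/d$ and $\tau(s):=s(u'-s)/u'$. On $[0,u]$ we have $0\le\tau(s)\le s$ and $|\dot\tau|\le1$, and $\tau(u)\le u/d$. Integration by parts yields
$$\int_0^u\tau\,\langle\xi,K\xi\rangle\,ds\le\frac12\tau(u)a(u)+2\int_0^ua\,ds\le\frac32.$$
Furthermore,
$$\langle\xi_u,Y_u''\rangle=\int_{t_0}^u\sum_\alpha k_\alpha h_\alpha g_\alpha\,\alpha(\xi_s)\,ds\le\int_{t_0}^u|g|\,\langle\xi,K\xi\rangle^{1/2}ds.$$
As $\xi_u$ is arbitrary, the Cauchy--Schwarz inequality shows that
$$|Y_u''|^2\le\frac32\,Q_t\int_{t_0}^u\frac{\Lambda_s}{\tau(s)}\,ds.$$

On $[t_0,u]$, the function $1/\tau(s)=1/s+1/(u'-s)$ is bounded by $2d^7/t$ and has integral at most $7L$. By H\"older's inequality and $p=2L$,
$$\sup_{u\le t}|Y_u''|^2\le CL\,\bar\Lambda\,Q_t\qquad\text{with}\quad\bar\Lambda:=\Bigl(\frac1t\int_0^t\Lambda_s^p\,ds\Bigr)^{1/p},$$
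and $\|\bar\Lambda\|_p\le CL/\kappa$. Put $q:=\E Q_t+t/d$. Then $\|Q_t\|_2\le Cd^4q$, and so
$$\|Q_t\|_{p/(p-1)}\le\|Q_t\|_1^{1-2/p}\|Q_t\|_2^{2/p}\le Cq.$$
Hence $\|Y''\|_*^2\le CL\|\bar\Lambda\|_p\|Q_t\|_{p/(p-1)}\le CL^2q/\kappa$.
\end{proof}

We can now prove the functional CLT with universal constants.

\begin{theorem}\label{main}
There is a universal constant $C$ such that the following holds for all $N$, all reduced root systems $R\subset\mathbb R^N$, all $x\in\Ch$, and all $t>0$. Let $X,\phi,W$ be given by (\ref{SDE}) and (\ref{phi-W}), and let $L=\ln(3d)$.
\begin{enumerate}
\item[\rm(1)] If $\kappa\ge CL^2$, then
$$\E\sup_{s\le t}|X_s-\phi_s-W_s|^2\le\frac{CL^2}\kappa\,\E\sup_{s\le t}|W_s|^2.$$
\item[\rm(2)] If $\kappa\ge200$, then $\ \E\sup_{s\le t}|X_s-\phi_s-W_s|^2\le CNt/\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{lip}), $X$ and $\phi$ are $\|\cdot\|_*$-continuous in $x\in\Ch$. The same holds for $W$. Indeed, $|W_s|\le|B_s|+\frac d2\int_0^s|B_r|\,dr/r$ for all $x$, and $A(\phi_s)$ is continuous in $x$, locally uniformly in $s>0$. We may thus assume that $x\in\Ch^\circ$.

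(1) We use the objects $X^\eps,h_\alpha^\eps,\chi_\alpha^\eps,M^\eps,G^\eps$ of Section 4 and differentiate in $\eps$. The difference quotient $(X^{\eps'}-X^\eps)/(\eps'-\eps)$ solves $dZ=dB-A(X^\eps,X^{\eps'})Z\,ds$, and by (\ref{lip}) it is bounded by $c(R)\sup_{s\le t}|B_s|$. By dominated convergence, $\eps\mapsto X^\eps$ is differentiable with respect to $\|\cdot\|_*$. Its derivative $Z^\eps$ satisfies
$$dZ_s^\eps=dB_s-A(X_s^\eps)Z_s^\eps\,ds,\qquad Z_0^\eps=0,$$
and $\delta:=\sup_\eps\|Z^\eps-W\|_*$ is finite. Since $X^1=X$ and $X^0=\phi$, the mean value inequality gives
\begin{equation}\label{mvt}
\|X-\phi-W\|_*\le\delta.
\end{equation}

We need two rough bounds. First, $|Z_s^\eps|\le|B_s|+\int_0^s\tr A(X_r^\eps)|B_r|\,dr$. By Lemmas \ref{conc}(1) and \ref{riccati}, $\|\tr A(X_r^\eps)\|_8\le Cd/r$. As $N\le d$, it follows that
\begin{equation}\label{rough}
\Bigl\|\sup_{r\le s}|Z_r^\eps|^2\Bigr\|_2\le Cd^3s.
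\end{equation}
Second, (\ref{trace}) gives $\frac d{ds}\E|W_s|^2\ge1-(d/s)\E|W_s|^2$, and thus $\E|W_t|^2\ge t/(d+1)$. Therefore
\begin{equation}\label{absorb}
\|Z^\eps\|_*^2+t/d\le3(\delta+\|W\|_*)^2.
\end{equation}

We now compare $Z^\eps$ with $G^\eps$. The process $Y:=Z^\eps-G^\eps$ satisfies
$$\dot Y=-M^\eps Y-(A(X^\eps)-M^\eps)Z^\eps.$$
This is the equation of Lemma \ref{smoothing} with $g_\alpha=(1-\chi_\alpha^\eps)\,\alpha(Z^\eps)$. By Lemma \ref{stars} we may take
$$\Lambda_s:=\max_{S\in\mathcal S}\sum_{\alpha\in S}(\chi_\alpha^\eps(s)-1)^2,\qquad Q_s:=\sup_{r\le s}|Z_r^\eps|^2.$$
In $L^p$, the maximum over $\mathcal S$ costs at most the factor $(2d)^{1/p}\le\sqrt e$. So the assumptions of Lemma \ref{smoothing} follow from Lemma \ref{conc}(2) and (\ref{rough}). With (\ref{absorb}) we obtain
\begin{equation}\label{ZG}
\|Z^\eps-G^\eps\|_*\le\frac{CL}{\sqrt\kappa}\,(\delta+\|W\|_*).
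\end{equation}

Next we compare $G^\eps$ with $G^0=W$. By (\ref{neg}), $h_\alpha^\eps$ is differentiable in $\eps$, uniformly on $[0,t]$, with $\partial_\eps h_\alpha^\eps=-2\E[\alpha(Z^\eps)\alpha(X^\eps)^{-3}]$. By Lemma \ref{conc}(1),
$$(\partial_\eps h_\alpha^\eps)^2\le C(h_\alpha^\eps)^3\,\E\bigl[\alpha(Z^\eps)^2\bigr].$$
It follows that $\eps\mapsto G^\eps$ is differentiable with respect to $\|\cdot\|_*$, and $Y:=\partial_\eps G^\eps$ satisfies $\dot Y=-M^\eps Y-(\partial_\eps M^\eps)G^\eps$. This is the equation of Lemma \ref{smoothing} with $g_\alpha=-\alpha(G^\eps)\,\partial_\eps h_\alpha^\eps/h_\alpha^\eps$. By Lemma \ref{stars},
$$|g|^2\le C\sum_\alpha h_\alpha^\eps\,\alpha(G^\eps)^2\,\E\bigl[\alpha(Z^\eps)^2\bigr]\le C\Bigl(\max_{S\in\mathcal S}\sum_{\alpha\in S}h_\alpha^\eps\,\alpha(G^\eps)^2\Bigr)\,\E|Z^\eps|^2.$$
By (\ref{G-star}) and (\ref{rough}), Lemma \ref{smoothing} applies with the deterministic function $Q_s:=\E\sup_{r\le s}|Z_r^\eps|^2$. So $\|\partial_\eps G^\eps\|_*$ also obeys the bound in (\ref{ZG}). By the mean value inequality, the same holds for $\|G^\eps-W\|_*$.

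Altogether, $\delta\le C_1L\kappa^{-1/2}(\delta+\|W\|_*)$ with a universal $C_1$. If also $\kappa\ge4C_1^2L^2$, then $\delta\le2C_1L\kappa^{-1/2}\|W\|_*$. With (\ref{mvt}), this proves (1).

(2) Put $v_\alpha:=\alpha(X)/\alpha(\phi)$, $w_\alpha:=\alpha(W)/\alpha(\phi)$, and $\psi(v):=v+1/v-2\ge0$. The process $Y:=X-\phi-W$ satisfies
$$\frac12\frac d{ds}|Y|^2=\sum_\alpha k_\alpha(v_\alpha-1-w_\alpha)(v_\alpha^{-1}-1+w_\alpha).$$
For $v>0$ and $w\in\mathbb R$ we have $(v-1/v)^2=\psi(v)(\psi(v)+4)$. This gives $w(v-1/v)\le\psi(v)+w^2(\psi(v)+4)/4$, and so
$$(v-1-w)(v^{-1}-1+w)=w(v-1/v)-w^2-\psi(v)\le w^2\psi(v)/4.$$
Since $w_\alpha$ is a centered Gaussian variable, we conclude that
\begin{equation}\label{energy}
\|Y\|_*^2\le C\int_0^t\sum_\alpha k_\alpha\,\E[w_\alpha^2]\,\|\psi(v_\alpha)\|_2\,ds.
\end{equation}

Write $v_\alpha=\bar v_\alpha e^{\zeta_\alpha}$ with a constant $\bar v_\alpha$. By Jensen's inequality, $\psi(\bar v_\alpha)\le\E\psi(v_\alpha)$. From $\sqrt{\psi(v)}=|v^{1/2}-v^{-1/2}|$ and $\psi(1/v)=\psi(v)$ one checks that
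$$\sqrt{\psi(ve^z)}\le e^{|z|/2}\sqrt{\psi(v)}+\sqrt{\psi(e^z)}\le e^{|z|/2}\bigl(\sqrt{\psi(v)}+|z|\bigr).$$
Lemma \ref{conc}(1) thus gives $\|\psi(v_\alpha)\|_2\le C(\E\psi(v_\alpha)+1/\kappa)$. Lemma \ref{riccati} with $\eps=0$ shows that $\E w_\alpha^2\le1/\kappa$ and $\sum_\alpha k_\alpha\E w_\alpha^2\le N$. Finally, by It\^o's formula,
$$0\le\E|X_t-\phi_t|^2=Nt-2\int_0^t\sum_\alpha k_\alpha\,\E\psi(v_\alpha)\,ds.$$
Inserting these bounds into (\ref{energy}) proves (2).
\end{proof}

\begin{remark}
\begin{enumerate}
\item[\rm(1)] Let $R=A_1\times\dots\times A_1$, $k\equiv\kappa$, and $x=0$. The $N$ coordinates are then independent and identically distributed. By Corollary \ref{scaled}, Fatou's lemma, and scaling, $\E|X_t-\phi_t-W_t|^2\ge cNt/\kappa$ for large $\kappa$, with a universal $c>0$. Moreover $\|W\|_*^2\le CNt$. So the order in Theorem \ref{main}(2) is optimal, and Theorem \ref{main}(1) is optimal up to the factor $L^2$. We do not know whether the logarithms can be removed.
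\item[\rm(2)] For dense configurations, part (1) of the theorem is much more informative than part (2). For instance, for $A_{N-1}$ and $x=0$ one has $\E|W_t|^2=t\sum_{j=1}^N1/j$; see \cite{AV2, VW1}. The bound $CNt/\kappa$ is small compared with this only if $\kappa\gg N/\ln N$.
\item[\rm(3)] Our bounds require all multiplicities to be large. The case $B_N$ with $k_1=0$ reduces to $D_N$ as in \cite[Section 5]{VW1}. Other regimes with a bounded multiplicity are not covered here.
\end{enumerate}
\end{remark}

\section{Extension to single particles and other linear functionals}

In large dimension, a single particle or a gap may fluctuate much less than the whole vector. The following result treats each such quantity on its own scale. Unlike in Theorem \ref{main}, we standardize here with the true mean and variance.

\begin{theorem}\label{linear}
Let $x\in\Ch$, $\kappa\ge1/2$, and $F=\sum_{j=1}^m\langle v_j,X_{t_j}\rangle$ with $v_j\in\mathbb R^N$, $t_j>0$, and $\Var F>0$. Then there is a standard normal random variable $\mathcal N$ with
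$$\Bigl\|\frac{F-\E F}{\sqrt{\Var F}}-\mathcal N\Bigr\|_2\le C\sqrt{\frac{\ln(3d)}\kappa},$$
where $C$ is universal.
\end{theorem}

\begin{proof}
The left side is at most $2$, so we may assume that $\kappa\ge\max(200,C_0L)$. It suffices to find a Wiener integral $I$ with
\begin{equation}\label{goal}
\|F-\E F-I\|_2\le C\sqrt{L/\kappa}\,\|I\|_2,
\end{equation}
as then $\mathcal N:=I/\|I\|_2$ has the required property with $2C$.

Let first $x\in\Ch^\circ$. Take $\eps=1$ and $t:=\max_jt_j$. Let $\bar U$ be the propagator of $\dot v=-M_sv$, and put $\xi_s:=\sum_{j:\,t_j\ge s}\bar U(t_j,s)^Tv_j$. By variation of constants, $F=\mathrm{const}+I+J$ with
$$I:=\int_0^t\langle\xi_s,dB_s\rangle,\qquad J:=\int_0^t\langle\xi_s,b(X_s)+M_sX_s\rangle\,ds=\int_0^t\sum_\alpha g_\alpha(s,\alpha(X_s))\,ds,$$
where $g_\alpha(s,u):=k_\alpha\,\alpha(\xi_s)(1/u+h_\alpha(s)u)$. We claim that
\begin{equation}\label{pathBL}
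\Var J\le\sum_\alpha\frac1{3k_\alpha(k_\alpha-1)}\int_0^t\E\Bigl[\alpha(X_s)^4\,\partial_ug_\alpha(s,\alpha(X_s))^2\Bigr]\,ds.
\end{equation}
To see this, first replace $1/u$ by $1/(u+\eta)$ with $\eta>0$. Under the measure $\mathbb P_n$ in (\ref{discrete}), the vector $(\omega_{jt/n})_{j\le n}$ has a log-concave density. The Hessian of its potential dominates the block diagonal matrix with the blocks
$$\frac tn\nabla^2\Psi(\omega_{jt/n})=\frac tn\sum_\alpha\frac{3k_\alpha(k_\alpha-1)}{\alpha(\omega_{jt/n})^4}\,\alpha\alpha^T.$$
The Brascamp--Lieb inequality and (\ref{CS}) give (\ref{pathBL}) for $\mathbb P_n$, with Riemann sums in place of the integrals. All integrands are piecewise continuous in $s$ and polynomially bounded in $\sup_s|\omega_s|$. We may thus let $n\to\infty$ by dominated convergence, and then $\eta\to0$ by (\ref{neg}). This proves (\ref{pathBL}).

Now (\ref{pathBL}) and Lemmas \ref{stars} and \ref{conc}(2) give
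$$\Var J\le\int_0^t\sum_\alpha\alpha(\xi_s)^2\,\E\bigl(\chi_\alpha(s)^{-1}-1\bigr)^2ds\le\frac{CL}\kappa\int_0^t|\xi_s|^2ds=\frac{CL}\kappa\|I\|_2^2,$$
which is (\ref{goal}).

Finally, let $x$ be a boundary point, and choose $x^i\in\Ch^\circ$ with $x^i\to x$. By (\ref{lip}), the standardized functionals $\tilde F^i$ converge in $L^2$ to the standardized functional $\tilde F$. Each $\tilde F^i$ is within $C\sqrt{L/\kappa}$ of the closed space of Wiener integrals, and hence so is $\tilde F$. We may assume that this distance is less than $1$. The normalized orthogonal projection of $\tilde F$ onto that space is then the required variable $\mathcal N$, with $2C$ in place of $C$.
\end{proof}

\end{document}
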